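\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Autotuned Compression with a Noisy Pilot Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ullah, Choquette-Choo, Kairouz and Oh: two rounds of secure aggregation yield a private, unbiased mean estimate with optimal error, at a communication cost that adapts to the unknown norm of the mean. A noisy Gaussian sketch is exactly Gaussian, so adaptivity reduces to the identity $\E[1/\chi^2_P]=1/(P-2)$. A similar pilot round proves their companion theorem on tail-norms, and lowers its number of rounds from $\log d$ to two.
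\end{abstract}

\section{Introduction}

In federated mean estimation (FME), a server estimates the mean $\mu\in\mathbb R^d$ of client vectors. It may access the clients only through secure aggregation (SecAgg), and what it releases must satisfy differential privacy (DP). Linear sketches reduce the communication without harming the error rate \citep{chen22}, but the right sketch size depends on $\mu$.

\citet{ullah23} showed that this size can be learned privately. Their main protocol, Adapt Norm, adapts to $\norm\mu$, and a second one, Adapt Tail, adapts to approximate sparsity. The analysis of the first uses the sparse Johnson--Lindenstrauss (JL) theorem of \citet{kane14}. It shows that a padded norm estimate is likely to survive sketching, clipping, sampling and Laplace noise, and then pays separately for the event that it does not. The second also needs a median-of-means sketch, the AboveThreshold mechanism and composition over $\log d$ rounds. This suggests a question:
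\begin{center}
\textit{Can the sketch size be read directly from a few noisy sketch entries?}
\end{center}

\paragraph{Our theoretical results.}
It can. Theorem~\ref{thm:norm} gives all the guarantees of the Adapt Norm theorem, with no restriction on the failure probability. Theorem~\ref{thm:tail} gives all those of the Adapt Tail theorem, in two rounds. The only outside tools are basic DP composition and textbook concentration inequalities.

Our protocols are simplified versions of the original ones. Some change is unavoidable, because clipping makes the original Adapt Norm protocol slightly biased, contrary to the statement of its theorem. Proposition~\ref{prop:orig} shows this, and proves every other assertion of that theorem for the unchanged protocol. Our two theorems do not depend on it.

\paragraph{Our techniques.}
First, we do not clip sketches. A random sketch rarely stretches the difference between two neighbouring means, and this event is charged to $\delta$. Encoding is then linear, and one privacy lemma covers every round.

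Second, the first round is a \emph{pilot}: a few noisy measurements of the same kind as those in the second round. The privacy noise in the pilot needs no correction. For the norm, it only enlarges the scale of a $\chi^2$ variable, which is the safe direction. For the tail-norm, a pilot measurement is essentially a sample of the decoding error, so all candidate sizes can be tested at once.

\paragraph{Related work.}
The closest work is \citet{ullah23}, whose two-round design we keep; we know of no other proof of their theorems. Our ingredients have earlier sources. Charging the failure of a projection to $\delta$ appears in \citet[Lemma~2]{kenthapadi13}, and \citet{talwar22} checks norms privately with noisy Gaussian projections. Choosing a sample size from a $\chi^2$ pilot is the two-stage method of \citet{stein45}; see \citet{birnbaum60} for unbiased estimates of prescribed variance. The Gaussian linearization in Lemma~\ref{lem:stretch} is standard in JL proofs \citep{indyk07}.

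Count-sketch and its head--tail analysis are due to \citet{charikar02}, and our treatment of the median follows \citet{minton14} and \citet{pagh22}. \citet{ting18} uses Count-Min counters as samples of the error, and \citet{nakos19} estimate a tail-norm from a few subsampled measurements. \citet{wu23} size a count-sketch for frequency estimation in two phases, by fitting a power law.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:fme} states the protocols and their guarantees, and Appendix~\ref{app:proofs} contains all proofs.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[$(\epsilon,\delta)$-Differential Privacy]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Prob(\mathcal A(D)\in\mathcal E)\le e^\epsilon\,\Prob(\mathcal A(D')\in\mathcal E)+\delta$ for every event $\mathcal E$, whenever $D'$ arises from $D$ by replacing one client's vector.
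\end{definition}
Under adaptive composition, both parameters add \citep{dwork14}. We write $L=\log(4/\delta)$ and assume $\delta\le1/2$ and $\epsilon\le L$. This covers the range of the Gaussian mechanism theorem on which the original Adapt Norm proof relies.

\paragraph{Secure Aggregation (SecAgg).}
We use the model of \citet{ullah23}. Round $j$ has $n$ clients, whose vectors are i.i.d.\ from a distribution with mean $\mu$ on $\{\norm z\le G\}$. Their average is $x_j$. The two cohorts may be disjoint, overlapping or equal. The server broadcasts a sketch, receives the average of the clients' messages, and adds noise. Communication is the total number of sketch entries sent per client. As in that paper, $\tilde O$ hides logarithmic factors, including powers of $\log(1/\delta)$ (see its Eq.~(1)). In algorithms and proofs we rescale so that $G=1$.

\paragraph{Sketching.}
A \emph{sketch with $R$ blocks} is a matrix $S=R^{-1/2}[S_1^\top\cdots S_R^\top]^\top$ with independent blocks $S_r$, each of one of three kinds.
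\begin{enumerate}
\item A \emph{Gaussian row} is $g^\top$ with $g\sim\cN(0,I_d)$.
\item A \emph{count-sketch of width $w$} is the $w\times d$ matrix with $(b,i)$ entry $s(i)\mathbf 1\{h(i)=b\}$, where all $s(i)\in\{\pm1\}$ and $h(i)\in[w]$ are independent and uniform.
\item A \emph{counter of width $w$} is the first row $a^\top$ of such a matrix. Its entries are independent and symmetric, $\Prob(a_i\ne0)=1/w$, and $\E\ip av^2=\norm v^2/w$.
\end{enumerate}
For a count-sketch $S_r$, conditioning on $s(q)$ and $h(q)$ shows that
\begin{equation}\label{eq:decode}
(S_r^\top S_rv-v)_q\quad\text{has the law of}\quad \sum_{i\ne q}a_iv_i .
\end{equation}

\section{Instance-Optimal FME in Two Rounds}\label{sec:fme}

Define
\[
A=\min\Big(\frac{n^2\epsilon^2}{L},\,nd\Big),\qquad
A_0=\min\Big(\frac{n^2\epsilon^2}{\log(1/\delta)},\,nd\Big),\qquad
\sigma^2=\frac{256}{A}.
\]
Then $A\le A_0\le3A$, and the target error is
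\[
\frac{G^2d}{A}=\Theta\Big(G^2\Big(\frac{d\log(1/\delta)}{n^2\epsilon^2}+\frac1n\Big)\Big).
\]
All our rounds have one form. To \emph{query} a fresh sketch $S$ in round $j$, each client sends $Sz$, and the server releases $S$ together with
\[
y=Sx_j+\cN(0,\sigma^2I).
\]

\subsection{Adapting to the Norm}

Let $M=\norm\mu/G$. Sketching $x$ with $m$ Gaussian rows contributes error about $d\norm x^2/m$, so we want $m\approx A\norm x^2$.

\subsubsection{A pilot protocol for the norm}

Algorithm~\ref{alg:norm} puts the norm of a small noisy sketch in place of $\norm x$.

\begin{algorithm}[h]
\caption{Pilot Norm FME}\label{alg:norm}
\begin{algorithmic}[1]
\REQUIRE $P=\lceil2\log(4/(\beta\delta))\rceil$
\STATE \textbf{Round 1}: Query a sketch with $P$ Gaussian rows, obtaining $\tilde y$.
\STATE Set $m=P+\lceil A(\norm{\tilde y}^2+1/n)\rceil$.
\STATE \textbf{Round 2}: Query a sketch $S$ with $m$ Gaussian rows, obtaining $y$.
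\STATE Output $\bar\mu=S^\top y$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical analysis}

\begin{theorem}\label{thm:norm}
For every $0<\beta<1$, Algorithm~\ref{alg:norm} is $(\epsilon,\delta)$-DP and uses two rounds. Its output is unbiased, and
\[
\E\norm{\bar\mu-\mu}^2=O\Big(G^2\Big(\frac{d\log(1/\delta)}{n^2\epsilon^2}+\frac1n\Big)\Big).
\]
With probability at least $1-\beta$, its communication is
\[
O\Big(A\Big(M^2+\frac{\log(4/\beta)}n\Big)+\log\frac1{\beta\delta}\Big)
=\tilde O\Big(A_0\Big(M^2+\frac1{n^2\epsilon^2}+\frac1n\Big)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:norm}. The right-hand side is the bound of \citet{ullah23}. It absorbs the additive logarithm because $A_0(1/(n^2\epsilon^2)+1/n)\ge1/L$. Their proof has an additive logarithm too, with $1/\beta$ in place of our $1/(\beta\delta)$. Their hypothesis $\beta<\log(1/\delta)/(n^2\epsilon^2)$ is not needed.

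\paragraph{The original protocol.}
Appendix~\ref{app:orig} recalls the original Adapt Norm protocol and proves the following.

\begin{proposition}\label{prop:orig}
Let $0<\beta<\min(\log(1/\delta)/(n^2\epsilon^2),1)$. The original Adapt Norm protocol is $(\epsilon,\delta)$-DP, and satisfies the error bound and the $\tilde O$ communication bound of Theorem~\ref{thm:norm}. For $d\ge5$ it is biased on some distribution.
\end{proposition}

\subsection{Adapting to the Tail-norm}

Let $\mu_{\mathrm{tail}(k)}$ be $\mu$ with its $k$ entries of largest magnitude set to zero, and let
\[
k^*=\min\big\{k\in[d]:\ k\ge A\big(\norm{\mu_{\mathrm{tail}(k)}}^2/G^2+1/n\big)\big\}.
\]
The set contains $d$, since $A\le nd$. The \emph{generalized sparsity} $k_{\mathrm{tail}}$ in the Adapt Tail theorem is defined by the same condition with larger quantities: $A_0$ for $A$, and $4\log(8\log(d)/\beta)/n$ for $1/n$. Hence $k^*\le k_{\mathrm{tail}}$.

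\subsubsection{A pilot protocol for the tail-norm}

By \eqref{eq:decode}, one counter imitates the decoding error of a whole count-sketch. It costs a single number whatever the width, so Algorithm~\ref{alg:tail} tests all widths in the first round. The median of an even number of values is the average of the middle two.

\begin{algorithm}[h]
\caption{Pilot Tail FME}\label{alg:tail}
\begin{algorithmic}[1]
\REQUIRE $\ell=\log(5d/\beta)$, $J=1+\lceil\log_2d\rceil$, $N=\lceil1500\ell+2L\rceil$, $R=JN$, $\tau=\sigma\sqrt R$, and widths $w_i=2^{i+3}\lceil A/n\rceil$ for $i\in[J]$
\STATE \textbf{Round 1}: Query a sketch with $N$ counters of each width. Multiply the result by $\sqrt R$.
\STATE A width \emph{passes} if at least half of its $N$ values lie in $[-4\tau,4\tau]$. Let $\hat w$ be the smallest width that passes, or $w_J$ if none does.
\STATE \textbf{Round 2}: Query a sketch with $64R$ count-sketches $S_r$ of width $\hat w$. Multiply the result by $\sqrt{64R}$, obtaining blocks $y_r=S_rx_2+\cN(0,(8\tau)^2I)$.
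\STATE Output the coordinate-wise median $\bar\mu$ of the vectors $S_r^\top y_r$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical analysis}

\begin{theorem}\label{thm:tail}
For every $0<\beta<1$, Algorithm~\ref{alg:tail} is $(\epsilon,\delta)$-DP and uses two rounds. Its output is unbiased. With probability at least $1-\beta$,
\[
\norm{\bar\mu-\mu}^2=O\Big(G^2\Big(\frac{d\log(1/\delta)}{n^2\epsilon^2}+\frac1n\Big)\log\frac{2d}\beta\Big)
\]
and the communication is $O\big(k^*\log(2d)\log(d/(\beta\delta))\big)=\tilde O(k_{\mathrm{tail}})$.
\end{theorem}

The proof is in Appendix~\ref{app:tail}. The original theorem uses $\lfloor\log d\rfloor$ rounds.\footnote{This is below two only for $d<8$, where one uncompressed round suffices.} Compared with it, the error has fewer logarithmic factors, while the logarithmic factor in the communication now involves $1/\delta$.

\section{Conclusion and Discussion}

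One noisy pilot sketch suffices to adapt to either the norm or the tail-norm of the mean. The simplification has two costs. Gaussian rows are slower to apply than sparse ones. Also, without clipping, the DP guarantee uses the randomness of the sketch, so the sketch must be drawn honestly and have $\Omega(\log(1/\delta))$ blocks. We have not revisited the lower bounds of \citet{ullah23}, which are separate results.

\begin{thebibliography}{99}
\bibitem[Birnbaum and Healy(1960)]{birnbaum60}
A.~Birnbaum and W.~C. Healy, Jr. Estimates with prescribed variance based on two-stage sampling. \emph{Ann. Math. Statist.}, 31(3):662--676, 1960.
\bibitem[Charikar et~al.(2002)]{charikar02}
M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.
\bibitem[Chen et~al.(2022)]{chen22}
W.-N. Chen, C.~A. Choquette-Choo, P.~Kairouz, and A.~T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. In \emph{ICML}, 2022.
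\bibitem[Dwork and Roth(2014)]{dwork14}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4):211--407, 2014.
\bibitem[Indyk and Naor(2007)]{indyk07}
P.~Indyk and A.~Naor. Nearest-neighbor-preserving embeddings. \emph{ACM Trans. Algorithms}, 3(3), 2007.
\bibitem[Kane and Nelson(2014)]{kane14}
D.~M. Kane and J.~Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM}, 61(1), 2014.
\bibitem[Kenthapadi et~al.(2013)]{kenthapadi13}
K.~Kenthapadi, A.~Korolova, I.~Mironov, and N.~Mishra. Privacy via the Johnson--Lindenstrauss transform. \emph{J. Privacy and Confidentiality}, 5(1), 2013. arXiv:1204.2606.
\bibitem[Minton and Price(2014)]{minton14}
G.~T. Minton and E.~Price. Improved concentration bounds for Count-Sketch. In \emph{SODA}, 2014.
\bibitem[Nakos and Song(2019)]{nakos19}
V.~Nakos and Z.~Song. Stronger L2/L2 compressed sensing; without iterating. In \emph{STOC}, 2019.
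\bibitem[Pagh and Thorup(2022)]{pagh22}
R.~Pagh and M.~Thorup. Improved utility analysis of private CountSketch. arXiv:2205.08397, 2022.
\bibitem[Stein(1945)]{stein45}
C.~Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.}, 16(3):243--258, 1945.
\bibitem[Talwar(2022)]{talwar22}
K.~Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. arXiv:2202.10618, 2022.
\bibitem[Ting(2018)]{ting18}
D.~Ting. Count-Min: Optimal estimation and tight error bounds using empirical error distributions. arXiv:1811.04150, 2018.
\bibitem[Ullah et~al.(2023)]{ullah23}
E.~Ullah, C.~A. Choquette-Choo, P.~Kairouz, and S.~Oh. Private federated learning with autotuned compression. In \emph{ICML}, PMLR 202:34668--34708, 2023. arXiv:2307.10999.
\bibitem[Wu et~al.(2023)]{wu23}
J.~Wu, W.~Zhu, P.~Kairouz, and V.~Braverman. Private federated frequency estimation: Adapting to the hardness of the instance. arXiv:2306.09396, 2023.
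\end{thebibliography}

\appendix
\section{Proofs of the Upper Bounds}\label{app:proofs}

\subsection{Useful Lemmas}

The sampling error satisfies
\begin{equation}\label{eq:sample}
\E\norm{x_j-\mu}^2\le1/n,\qquad \Prob\big(\norm{x_j-\mu}^2>6t/n\big)\le e^{-t}\quad(t\ge1).
\end{equation}
The first bound is additivity of variance. For the second, one client changes $\norm{x_j-\mu}$ by at most $2/n$. By McDiarmid's inequality, this norm exceeds $(1+\sqrt{2t})/\sqrt n$ with probability at most $e^{-t}$.

\begin{lemma}\label{lem:stretch}
For a sketch $S$ with $R$ blocks and a fixed $v$, we have $\Prob(\norm{Sv}>2\norm v)\le e^{-R/2}$.
\end{lemma}
\begin{proof}
Let $\norm v=1$. It suffices to show $\E e^{\norm{S_rv}^2/4}\le\sqrt2$, since Markov's inequality then bounds the probability by $(\sqrt2/e)^R\le e^{-R/2}$. For a Gaussian row, $S_rv\sim\cN(0,1)$ and equality holds. This is the only case used in Theorem~\ref{thm:norm}.

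For a count-sketch, fix $h$ and take an independent $g\sim\cN(0,I_w)$. By $\cosh t\le e^{t^2/2}$ and convexity,
\[
\E_s e^{\norm{S_rv}^2/4}=\E_g\E_s e^{\ip g{S_rv}/\sqrt2}
\le\E_g e^{\sum_iv_i^2g_{h(i)}^2/4}\le\sum_iv_i^2\,\E_g e^{g_{h(i)}^2/4}=\sqrt2 .
\]
Keeping only the first row decreases $\norm{S_rv}$, which covers counters.
\end{proof}

\begin{lemma}\label{lem:privacy}
A query with at least $2L$ blocks is $(\epsilon/2,\delta/2)$-DP.
\end{lemma}
\begin{proof}
Neighbouring datasets have means differing by a fixed $v$ with $\norm v\le2/n$. Given $S$, the log-likelihood ratio of the release has law $\cN(\rho,2\rho)$ under the first dataset, where $\rho=\norm{Sv}^2/(2\sigma^2)$. By Lemma~\ref{lem:stretch}, $\norm{Sv}\le4/n$ except with probability $e^{-L}=\delta/4$. In that case $\sigma^2\ge256L/(n\epsilon)^2$ gives $\rho\le\epsilon^2/(32L)$. The log-likelihood ratio then exceeds $\rho+2\sqrt{\rho L}\le\epsilon/2$ with probability at most $e^{-L}$. Overall it exceeds $\epsilon/2$ with probability at most $\delta/2$, which implies the claim.
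\end{proof}

\subsection{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

Privacy follows from Lemma~\ref{lem:privacy} and composition, as $m\ge P\ge2L$.

Next we bound the error. Given the data and the first round, $\bar\mu$ is an average of $m$ independent copies of $g(\ip g{x_2}+\xi)$, with independent $g\sim\cN(0,I_d)$ and $\xi\sim\cN(0,m\sigma^2)$. Each copy has mean $x_2$ and total variance $(d+1)\norm{x_2}^2+dm\sigma^2$. So $\E\bar\mu=\mu$, and
\begin{equation}\label{eq:mse}
\E\norm{\bar\mu-\mu}^2\le\frac1n+d\sigma^2+(d+1)\,\E\frac{\norm{x_2}^2}m .
\end{equation}
Given the data alone, the entries of $\tilde y$ are i.i.d.\ centered Gaussians, and
\begin{equation}\label{eq:chi}
\norm{\tilde y}^2\sim\big(\norm{x_1}^2+P\sigma^2\big)\,\chi^2_P/P .
\end{equation}
Now $m\ge A\norm{\tilde y}^2$ and $m\ge A/n$. Using $\E[1/\chi_P^2]=1/(P-2)$, $P\ge4$ and \eqref{eq:sample},
\[
\E\frac{\norm{x_2}^2}m\le\frac2A\,\E\bigg[\frac{\norm{x_1}^2}{\norm{\tilde y}^2}+n\norm{x_2-x_1}^2\bigg]
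\le\frac2A\Big(\frac P{P-2}+4\Big)\le\frac{12}A .
\]
Thus each term of \eqref{eq:mse} is $O(d/A)$.

It remains to bound the communication $P+m$. The Gaussian case of Lemma~\ref{lem:stretch} says that $\Prob(\chi_P^2>4P)\le e^{-P/2}\le\beta/4$. By \eqref{eq:chi} and \eqref{eq:sample}, with probability at least $1-\beta$,
\[
\norm{\tilde y}^2\le4\norm{x_1}^2+4P\sigma^2\le8M^2+\frac{48\log(4/\beta)}n+\frac{1024P}A .
\]
Substituting this into the definition of $m$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Privacy again follows from Lemma~\ref{lem:privacy} and composition.

Condition on the data and the first round, and fix a coordinate $q$. By \eqref{eq:decode}, the errors $(S_r^\top y_r-x_2)_q$ are independent copies of
\[
Y+Z,\qquad Y=\sum_{i\ne q}a_i(x_2)_i,\qquad Z\sim\cN(0,(8\tau)^2),
\]
where $a$ is a counter of width $\hat w$, independent of $Z$. These errors are symmetric and integrable, hence so is their median. Therefore $\E\bar\mu=\E x_2=\mu$.

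For the remaining claims, fix data with $\norm{x_j-\mu}^2\le6\ell/n$ for $j=1,2$. By \eqref{eq:sample}, this excludes probability at most $2e^{-\ell}$. Every candidate width $w$ is at least $16A/n$, and $\tau^2\ge256\ell/A$, so
\begin{equation}\label{eq:close}
\norm{x_j-\mu}^2/w\le\tau^2/4 .
\end{equation}
A pilot value of width $w$ has the form $\ip a{x_1}+\xi$ with $\xi\sim\cN(0,\tau^2)$. Let $\pi(w)$ be the probability that it lies in $[-4\tau,4\tau]$. By Hoeffding's inequality, except with probability $Je^{-N/8}\le de^{-\ell}$, every width with $\pi(w)\ge3/4$ passes and every width with $\pi(w)\le1/4$ fails. Fix such a first round.

\paragraph{The chosen width is small.}
Since $\lceil A/n\rceil\le k^*\le d$, some candidate $w$ lies in $[16k^*,32k^*]$. Let $T$ be the set of coordinates outside the $k^*$ largest of $\mu$. A counter of width $w$ vanishes outside $T$ with probability at least $15/16$. By $\norm{\mu_T}^2\le k^*/A$ and \eqref{eq:close}, we have $\norm{(x_1)_T}^2/w\le\tau^2$. So $\ip a{(x_1)_T}+\xi$ has variance at most $2\tau^2$, and Chebyshev's inequality gives $\pi(w)\ge1-\frac1{16}-\frac18>\frac34$. Hence $w$ passes, $\hat w\le32k^*$, and the communication is $R+64R\hat w=O(Rk^*)$.

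\paragraph{The chosen width is accurate.}
As $\hat w$ passes, $\pi(\hat w)>1/4$. With probability $1-1/\hat w\ge15/16$ we have $a_q=0$, and then
\[
Y=\big(\ip a{x_1}+\xi\big)+\big(\ip a{x_2-x_1}-\xi\big)
\]
for an auxiliary independent $\xi\sim\cN(0,\tau^2)$. The second bracket has variance at most $2\tau^2$ by \eqref{eq:close}. Therefore
\[
\Prob(|Y|\le8\tau)\ge\tfrac14-\tfrac18-\tfrac1{16}=\tfrac1{16}.
\]
Writing $\varphi$ for the standard normal density, $Y+Z$ thus has density at least $\frac1{16}\cdot\frac{\varphi(2)}{8\tau}\ge\frac1{2400\tau}$ on $[-8\tau,8\tau]$. Put $u=300\sigma\sqrt\ell$, which is at most $8\tau$ because $R\ge1500\ell$. By symmetry,
\[
\Prob(Y+Z>u)\le\frac12-\frac u{2400\tau}=\frac12-\sqrt{\frac\ell{64R}} .
\]
By Hoeffding's inequality, the median of $64R$ copies exceeds $u$ with probability at most $e^{-2\ell}$, and likewise for falling below $-u$. A union bound over $q$ gives $\norm{\bar\mu-x_2}_\infty\le u$, and so
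\[
\norm{\bar\mu-\mu}^2\le2du^2+12\ell/n=O(d\ell/A).
\]
The total failure probability is at most $(2+d+2d)e^{-\ell}\le\beta$. \qed

\section{The Original Protocol: Proof of Proposition~\ref{prop:orig}}\label{app:orig}

In both rounds of the original protocol, the sketch consists of $P=\Theta(\log(4/\beta))$ count-sketches; we take $P=\lceil24\log(4/\beta)\rceil$. Each client sends $\mathrm{clip}(Sz)$, the projection of $Sz$ onto the ball of radius $2$. The first round has width $2$ and yields an average $\nu$. Set
\[
\bar\gamma=\frac{4\log(8/\beta)}{n\epsilon}+2\sqrt{\frac{\log(16/\beta)}n},\qquad
U=\norm\nu+\bar\gamma,\qquad \lambda\sim\mathrm{Laplace}\Big(\frac8{n\epsilon}\Big).
\]
The second round has width $C=\max(\lceil A_0(U+\lambda)^2/P\rceil,2)$, and so $m=PC$ rows. Gaussian noise of variance $1024\log(1/\delta)/(n\epsilon)^2$ is added to each entry of the average, which is the scaling used in the original proof. The output is $S^\top$ times the result.

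\paragraph{Bias.}
Let all clients hold the unit vector $z$ with five entries equal to $1/\sqrt5$. With positive probability these five share a bucket and a sign in every block, and then $\norm{Sz}=\sqrt5>2$. Hence
\[
\E\ip z{\bar\mu}=\E\ip{Sz}{\mathrm{clip}(Sz)}<\E\norm{Sz}^2=1=\ip z\mu .
\]

\paragraph{Privacy.}
One client moves either average by at most $4/n$. So releasing $U+\lambda$ is $(\epsilon/2,0)$-DP, and the calculation in Lemma~\ref{lem:privacy} covers the second round.

\paragraph{Error.}
Write the average in round $j$ as $Sx_j-\Delta_j$, and let $\eta=e^{-P/12}\le\beta^2/16\le\beta/(16A_0)$. For a unit vector $v$, expanding $X=\norm{S_rv}^2$ in the signs gives $\E X=1$ and $\E X^2\le1+4\sum_{i<i'}v_i^2v_{i'}^2\le3$. Thus $\E e^{-X/3}\le1-\frac13+\frac16\le e^{-1/6}$, and
\[
\Prob(\norm{Sv}<1/2)\le\eta,\qquad \E\norm{\Delta_j}^2\le\sqrt3\,e^{-P/4}\le\eta .
\]
The first bound is Markov's inequality. For the second, clipping changes a message by at most $\norm{Sz}\mathbf 1\{\norm{Sz}>2\}$; apply Cauchy--Schwarz and Lemma~\ref{lem:stretch}, and average over clients.

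We have $m\ge\max(1,A_0(U+\lambda)^2)$, so $U^2/m\le2/A_0+2\lambda^2$. Also $U\ge1/\sqrt n$. Except with probability $\eta$, the first sketch satisfies $\norm{x_1}\le2\norm{Sx_1}$, and then
\[
\norm{x_2}\le U\big(2+\sqrt n\,\norm{x_2-x_1}\big)+2\norm{\Delta_1}.
\]
On the exceptional event, $\norm{x_2}^2/m\le1$. Since $\lambda$ is independent of the data and $\E\lambda^2=O(1/A)$,
\[
\E\frac{\norm{x_2}^2}m\le2\,\E\Big[\frac2{A_0}+2\lambda^2\Big]\,\E\big(2+\sqrt n\,\norm{x_2-x_1}\big)^2+9\eta=O(1/A).
\]
In the second round, \eqref{eq:decode} gives $\E\norm{S^\top Sx_2-x_2}^2\le d\,\E[\norm{x_2}^2/m]=O(d/A)$. Since $\norm S_F^2=d$, clipping contributes $\E\norm{S^\top\Delta_2}^2\le d\eta$, and the noise contributes $d$ times its variance. Together with \eqref{eq:sample}, the error is $O(d/A)$.

\paragraph{Communication.}
In the first round, each of the inequalities
\[
\norm{Sx_1}\le2\norm{x_1},\quad A_0\norm{\Delta_1}^2\le1,\quad
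|\lambda|\le\frac{8\log(4/\beta)}{n\epsilon},\quad \norm{x_1-\mu}^2\le\frac{6\log(4/\beta)}n
\]
fails with probability at most $\beta/4$. When all four hold, the communication is $2P+m=O(P+A_0(M^2+\bar\gamma^2))$, which is the original bound. \qed

\end{document}
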